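# UNIVERSAL CONSISTENCY OF LOCAL LEAST SQUARES REGRESSION ESTIMATES: A CHARACTERIZATION OF THE CONTINUOUS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local least squares estimate fits a function from a class $\mathcal F$ to the kernel-weighted data around $x$ and evaluates the fit at $x$. Let $\mathcal F$ be any class of continuous functions on $\mathbb R^d$ containing the constants. For boxed kernels and bandwidths with $h_n\to0$, $nh_n^d\to\infty$, we show that all approximate minimizers are universally consistent if and only if there is no closed set on every portion of which $\mathcal F$ forms spikes. Consistency holds almost surely in measure, and weakly and strongly in $L_2$ after a data-dependent truncation. Finite VC dimension is neither necessary nor sufficient. If $\mathcal F$ is invariant under shifts, dilations, positive multiples and addition of polynomials of degree $M$, the same condition gives the truncated estimate the minimax rate, up to logarithms, for smoothness $p\le M+1$, bounded conditional variance and every bounded design. For shallow ReLU networks of any fixed width, the naive kernel and $d\ge4$, there is a noiseless distribution for which every choice of minimizer is inconsistent.

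*Key words and phrases:* Local least squares, local polynomial kernel estimates, neural networks, star number, weak and strong universal consistency.

## 1. Introduction

### 1.1 *Nonparametric regression*

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$. An estimate $m_n$ is built from the first $n$ observations $\mathcal D_n$. Its mean squared prediction error exceeds that of $m$ by the $L_2$ error $\int|m_n-m|^2d\mu$.

### 1.2 *Universal consistency*

An estimate is **weakly** (**strongly**) **universally consistent** if its $L_2$ error tends to zero in mean (almost surely) whenever $\mathbf EY^2<\infty$. Stone (1977) proved the weak property for nearest neighbor estimates, and Devroye and Wagner (1980) proved it for kernel estimates. Györfi *et al.* (2002) give a systematic account.

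For global least squares estimates, the theory is organized around the size of the function class, as measured by covering numbers or VC dimension. We ask what plays this role when the class is fitted locally.

### 1.3 *Local least squares estimates*

For a kernel $K$ and a bandwidth $h_n$ put

$$R_n(x,f)=\frac1{nh_n^d}\sum_{i=1}^n|Y_i-f(X_i)|^2K\Big(\frac{x-X_i}{h_n}\Big).\tag{1.1}$$

The local least squares estimate is $m_n(x)=\hat f_x(x)$, where $\hat f_x$ nearly minimizes $R_n(x,\cdot)$ over a class $\mathcal F$. Constants give the kernel estimate and polynomials give the local polynomial estimate.

Kohler (2002) reports an example of Devroye in which the local linear estimate has infinite expected $L_2$ error, so some modification is needed for weak universal consistency. Kohler proves weak and strong universal consistency after bounding the coefficients and setting the estimate to zero outside a growing cube. His argument has two ingredients. A VC bound shows that the fit is good on average over the window, and a Lipschitz bound carries this over to the center of the window.

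Many other classes have been fitted locally.

- Bottou and Vapnik (1992) introduced local learning, and Vapnik and Bottou (1993) bounded the risk averaged over a window. The idea is now used in test-time training (Hardt and Sun (2024)).
- Gozalo and Linton (2000) treat smooth parametric families under regularity assumptions on the distribution.
- Hable (2013) proves universal consistency of localized regularized kernel methods.
- Banerjee and Sarkar (2026) train neural networks on the neighbors of $x$. They also use a Lipschitz bound to reach the point $x$.

Zakai and Ritov (2009) show that every consistent method is localizable in a suitable sense. To our knowledge, no necessary and sufficient condition on $\mathcal F$ was known.

### 1.4 *Main results*

Theorem 2.1 gives such a condition for arbitrary classes of continuous functions containing the constants. Under the standard assumptions (2.1) and (2.2), all approximate minimizers of (1.1) are universally consistent (in measure, and in $L_2$ after truncation) exactly when $\mathcal F$ has no *spike set*. The condition does not involve the kernel or the bandwidths, and no bound on entropy or smoothness is assumed. The theorem also shows that noise is never the obstacle: if all approximate minimizers recover continuous functions from noiseless data, then they are consistent for every square integrable response.

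Among linear classes invariant under shifts and dilations, only spaces of polynomials of bounded degree satisfy the condition (Corollary 2.1). There are nonlinear classes of infinite VC dimension which satisfy it.

Theorem 2.2 concerns invariant classes that are also closed under positive multiples and addition of polynomials of degree $M$. For these, universal consistency of all approximate minimizers already forces the optimal rate up to logarithms. This holds after truncation, for smoothness at most $M+1$, bounded conditional variance and any bounded design.

Theorem 2.3 shows that the failure cannot always be avoided by choosing the minimizer well. For shallow ReLU networks of any fixed width, every minimizer fails for some distribution. This holds for $d\ge4$ with the naive kernel and for $d\ge8$ with the Epanechnikov kernel.

### 1.5 *Main idea in the proof*

On most small windows $m$ is close to a constant. A fit that is good on the window but wrong at its center is therefore a spike on a nearly constant background. If only few points of any finite set can carry such a spike, then by exchangeability $X$ is unlikely to be one of them. This replaces the Lipschitz bound.

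The same property allows an approximate level set of any $f\in\mathcal F$ on $N$ points to be encoded by $O(\log N)$ of these points. This replaces the VC bound. Conversely, spikes that occur in every portion of a closed set can be nested to form a Cantor distribution on which the estimate fails.

Our stars are a variant of those defining the star number of Hanneke and Yang (2015). Hanneke (2024) studies stars centered at constant functions. Foster *et al.* (2020) introduce scale-sensitive star numbers and use them to bound disagreement coefficients, and Lemma 3.2 a) is a bound of that type. The halving argument in Lemma 3.2 b) is the one used by Kane *et al.* (2017). Lemma 3.4 a) parallels the sensitivity bound of Varadarajan and Xiao (2012). The use of concentration inequalities for integrated errors follows Devroye and Krzyżak (1989). Theorem 2.3 uses Lenz's configuration of orthogonal circles from the unit distance problem (see Erdős (1960)).

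### 1.6 *Notation*

We write $T_Lt=\max(-L,\min(t,L))$ and $t_+=\max(t,0)$. The cardinality of $S$ is $|S|$ and its indicator is $I_S$. The Euclidean norm of $z$ is $\|z\|$ and its $j$-th coordinate is $z^{(j)}$. The letter $c$ denotes positive constants which do not depend on $n$ and may change from line to line.

### 1.7 *Outline*

Section 2 contains the theorems and examples, and Section 3 the proofs. Four standard inequalities are collected in the appendix.

## 2. Main results

A **model** is a class $\mathcal F$ of continuous functions $\mathbb R^d\to\mathbb R$ that contains all constants. Throughout, $K$ is a measurable boxed kernel, normalized so that

$$b\,I_{\{\|u\|\le r\}}\le K(u)\le I_{\{\|u\|\le1\}}\tag{2.1}$$

for some $b,r\in(0,1]$. The bandwidths $h_n>0$ and tolerances $\rho_n>0$ satisfy

$$h_n\to0,\qquad nh_n^d\to\infty,\qquad\rho_n\to0.\tag{2.2}$$

A **version** of the local least squares estimate is a sequence of measurable functions $m_n(x)=m_n(x,\mathcal D_n)$ of the form $m_n(x)=\hat f_x(x)$, where $\hat f_x\in\mathcal F$ and

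$$R_n(x,\hat f_x)\le\inf_{f\in\mathcal F}R_n(x,f)+\rho_n.\tag{2.3}$$

Kohler (2002) uses this definition with $\rho_n=1/n$. Every model has a countable subset which is dense for locally uniform convergence. Hence versions exist, and the suprema and infima over $\mathcal F$ below are measurable.

For statements in $L_2$ we fix any weakly and strongly universally consistent estimate $\tilde m_n$, for instance the truncated kernel estimate in Remark 4 of Kohler (2002). It serves only to set a truncation height:

$$\bar m_n(x)=T_{1+|\tilde m_n(x)|}\,m_n(x).$$

**DEFINITION 2.1.** Let $a\in\mathbb R$ and $0<\delta<\epsilon$. A finite set $S\subseteq\mathbb R^d$ is an **$(a,\epsilon,\delta)$-star** if for each $z\in S$ there is $f_z\in\mathcal F$ with

$$|f_z(z)-a|>\epsilon\qquad\text{and}\qquad|f_z(z')-a|<\delta\quad(z'\in S\setminus\{z\}).$$

The model **has $\epsilon$-spikes at level $a$ on a set $G$** if, for every $\delta\in(0,\epsilon)$, $G$ contains arbitrarily large $(a,\epsilon,\delta)$-stars. It is **spike-free on $G$** if this happens for no $a$ and $\epsilon$.

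A nonempty closed set $E$ is a **spike set** if there are $\epsilon,L>0$ such that, for every open $U$ meeting $E$, the model has $\epsilon$-spikes on $E\cap U$ at some level in $[-L,L]$.

**THEOREM 2.1.** *Let $\mathcal F$ be a model and assume (2.1) and (2.2). The following are equivalent.*

(a) *$\mathcal F$ has no spike set.*

(b) *For every version, every distribution with $\mathbf EY^2<\infty$ and every $\epsilon>0$,*
$$\mu\{x:|m_n(x)-m(x)|>\epsilon\}\to0\quad a.s.$$

(c) *For every version, $\bar m_n$ is weakly and strongly universally consistent.*

(d) *For every version, $m_n(X)-m(X)\to0$ in probability whenever $X$ is bounded, $m$ is continuous and $Y=m(X)$.*

Call $\mathcal F$ **invariant** if $f\in\mathcal F$ implies $f(\lambda\,\cdot+u)\in\mathcal F$ for all $\lambda>0$ and $u\in\mathbb R^d$.

**COROLLARY 2.1.** *An invariant model satisfies (a)–(d) if and only if it is spike-free on $\mathbb R^d$. An invariant model which is a vector space satisfies them if and only if it consists of polynomials of bounded degree.*

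The next theorem gives rates.

**THEOREM 2.2.** *Let the model $\mathcal F$ be spike-free on $\mathbb R^d$. Assume that $\lambda f+P\in\mathcal F$ for all $f\in\mathcal F$, $\lambda>0$ and polynomials $P$ of total degree at most $M$. Let $X\in[0,1]^d$, $|m|\le L$ and $\mathbf{Var}\{Y\mid X\}\le\sigma^2$. Suppose that, for some $p,C>0$ and every $x\in[0,1]^d$, a polynomial $P_x$ of total degree at most $M$ satisfies*

$$|m(z)-P_x(z)|\le C\|z-x\|^p\qquad(z\in[0,1]^d).\tag{2.4}$$

*Then for every version, $n\ge2$ and $h_n\le1$,*

$$\mathbf E\int|T_Lm_n-m|^2d\mu\le c\log n\,\Big(C^2h_n^{2p}+\frac{L^2+\sigma^2\log^4n}{nh_n^d}+\rho_n\Big),$$

*where $c$ depends only on $\mathcal F$, $d$, $b$ and $r$.*

Condition (2.4) holds for Hölder smoothness $p\le M+1$. With $h_n=n^{-1/(2p+d)}$ and $\rho_n\le1/n$, the bound is $O(n^{-2p/(2p+d)}\log^5n)$. Up to the logarithm this is the minimax rate of Stone (1982), and nothing is assumed about the design on $[0,1]^d$. By Corollary 2.1, an invariant model with the above closure property thus either has an inconsistent version, or all its truncated versions attain this rate.

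Finally, consider the networks

$$\mathcal N_k=\Big\{z\mapsto\gamma_0+\sum_{j=1}^k\gamma_j(w_j\cdot z+\theta_j)_+:\ \gamma_j,\theta_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.$$

**THEOREM 2.3.** *Assume (2.1), (2.2) and $K(u)\ge b(1-\|u\|^2)^\alpha$ for $\|u\|<1$, where $\alpha\ge0$. Let $d\ge2\lfloor2\alpha\rfloor+4$, $k\ge1$ and $\mathcal F=\mathcal N_k$. Then there are a distribution with bounded $X$ and $Y=m(X)\in[0,1]$, a set $G$ with $\mu(G)\ge1/2$ on which $m=0$, and integers $n_1<n_2<\cdots$ with the following property. Almost surely, for all large $j$, every version satisfies*

$$m_{n_j}(x)\ge1/2\qquad\text{for all }x\in G.$$

*Remark 1.* The following models satisfy (a).

- *Vector spaces of finite dimension $D$.* An $(a,\epsilon,\epsilon/(D+1))$-star with $D+1$ points would give a strictly diagonally dominant matrix $(f_z(z')-a)$ of rank at most $D$. Spike-freeness is preserved when all functions are composed with one homeomorphism of $\mathbb R$, so such link functions are allowed.
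- *Equicontinuous models.* A sufficiently small ball around any given point contains no $(a,\epsilon,\epsilon/2)$-star with two points.
- *Continuous monotone functions on $\mathbb R$.* A star has at most two points.
- *Convex functions on $\mathbb R$.* An $(a,\epsilon,\epsilon/3)$-star has at most four points. Indeed, the three middle points $u<v<w$ of five can only carry downward spikes. If, say, $v-u\le w-v$, then $f_u(u)\ge f_u(v)-|f_u(w)-f_u(v)|>a-\epsilon$, which is impossible.

The last two classes have infinite VC dimension. Theorem 2.2 applies to them with $M=0$ and $M=1$, respectively.

*Remark 2.* For $d\ge2$, every finite subset of a sphere is a star at level 0 for a single ReLU or logistic neuron with unrestricted weights. Hence (a) fails for such networks, and for convex functions when $d\ge2$. In every dimension it fails for models containing all rational functions $1/(1+\lambda\|z-u\|^2)$, $\lambda>0$, $u\in\mathbb R^d$. So finite VC dimension is not sufficient.

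*Remark 3.* The proof that (a) implies (b) and (c) uses only that $\hat f_x\in\mathcal F$ and that $R_n(x,\hat f_x)\le R_n(x,a)+\rho_n$ for all constants $|a|\le\beta_n$, where $\beta_n\to\infty$. It therefore covers polynomials with coefficients bounded by $\beta_n$, nonnegative penalties vanishing on constants, and any descent algorithm started at the best constant. Global minimization is not needed.

*Remark 4.* If (a) fails, Theorem 2.1 provides one inconsistent version, however small the positive tolerances are. We do not claim that all versions fail for every such model. Theorem 2.3 proves this for $\mathcal N_k$. The distributions in both constructions depend on the bandwidths and are not claimed to have densities.

## 3. Proofs

For $h>0$, partition $\mathbb R^d$ into cubes $Q$ of side $rh/\sqrt d$, and put $Q^*=\{z:\operatorname{dist}(z,Q)\le h\}$. Each point lies in at most $c_0=c_0(d,r)$ of the sets $Q^*$. For $h\le1$, a fixed bounded set meets at most $ch^{-d}$ cubes. By (2.1),

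$$b\,I_Q(z)\le K\Big(\frac{x-z}h\Big)\le I_{Q^*}(z)\qquad(x\in Q).\tag{3.1}$$

Let $\kappa_h(x)=\int K((x-z)/h)\,\mu(dz)$. The first lemma is the covering lemma of Devroye and Wagner (1980), in the form used by Kohler (2002).

**LEMMA 3.1.** *Put $c_1=c_0/b$. For all $z\in\mathbb R^d$, bounded Borel sets $E$ and $h\le1$,*

$$\int\frac{K((x-z)/h)}{\kappa_h(x)}\mu(dx)\le c_1,\qquad\int_E\frac{h^d}{\kappa_h(x)}\mu(dx)\le c(E).$$

PROOF. By (3.1), $\kappa_h\ge b\mu(Q)$ on $Q$. Sum over the cubes with $z\in Q^*$ for the first bound, and over those meeting $E$ for the second. □

**LEMMA 3.2.** *Suppose that every $(a,\epsilon,\delta)$-star in $E$ has at most $s$ points, where $s\ge1$. Let $z_1,\dots,z_N\in E$, with repetitions allowed.*

a) *Let $k\ge0$ be real. Call $i$ exposed if some $f\in\mathcal F$ has $|f(z_i)-a|>\epsilon$, while $|f(z_j)-a|\ge\delta$ for at most $k$ indices $j\ne i$. Then at most $s(2k+1)$ indices are exposed.*

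b) *There is a family of at most $\exp(3s\log^2(2N))$ index sets which contains, for each $f\in\mathcal F$, a set $J^*$ with*
$$\{i:|f(z_i)-a|<\delta\}\subseteq J^*\subseteq\{i:|f(z_i)-a|\le\epsilon\}.$$

PROOF. a) Choose a function $f_i$ for each of the $N'$ exposed indices. Join two of them, $i\ne j$, if $|f_i(z_j)-a|\ge\delta$ or $|f_j(z_i)-a|\ge\delta$. This graph has at most $kN'$ edges, so by Lemma A.1 it has an independent set of size at least $N'/(2k+1)$. The corresponding points are distinct, because $\delta<\epsilon$, and they form a star.

b) For an index set $J$, let $J^*$ consist of those $i$ for which

$$g\in\mathcal F,\quad|g(z_j)-a|<\delta\ \ (j\in J)\qquad\text{imply}\qquad|g(z_i)-a|\le\epsilon.$$

Then $J\subseteq J^*$, and $J^*$ increases with $J$. In any sequence $j_1,\dots,j_{2s}$, the positions $l$ with $j_l\notin\{j_{l'}:l'\ne l\}^*$ give distinct points forming a star. So there are at most $s$ such positions.

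Draw the sequence independently and uniformly from a nonempty index set $I$. By symmetry, $j_{2s}\in\{j_1,\dots,j_{2s-1}\}^*$ with probability at least $1/2$. Hence $I$ has a subset $J$ with $|J|\le2s$ such that $J^*$ covers at least half of $I$.

Apply this to $I=\{i:|f(z_i)-a|<\delta\}$, then to the part not yet covered, and so on. After at most $\log_2(2N)$ rounds, the union $J$ of the chosen subsets satisfies $J\subseteq I\subseteq J^*$. Since $J\subseteq I$, we have $|f(z_i)-a|\le\epsilon$ for $i\in J^*$. There are at most $(N+1)^{2s\log_2(2N)}\le\exp(3s\log^2(2N))$ possible sets $J$. □

We shall use twice the following consequence of the triangle inequality. For $\delta<\epsilon/2$,

$$\text{an }(a',\epsilon,\delta/2)\text{-star with }|a'-a|\le\delta/2\text{ is an }(a,\epsilon/2,\delta)\text{-star}.\tag{3.2}$$

**LEMMA 3.3.**

a) *If $\mathcal F$ has no spike set, then for every $\mu$ and $\eta>0$ it is spike-free on a compact set $E$ with $\mu(E)>1-\eta$.*

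b) *Let $\mathcal F$ be spike-free on $E$ and let $\epsilon,L>0$. There are $\delta\in(0,\epsilon)$ and $s\ge1$ such that every $(a,\epsilon,\delta)$-star in $E$ with $|a|\le L$ has at most $s$ points.*

c) *In the situation of b), let $\psi$ be 1-Lipschitz and zero outside $[-L,L]$, and let $z_1,\dots,z_N\in E$. There is a set of at most $\exp(c\log^2(2N))$ vectors, with entries in the range of $\psi$, which contains for each $f\in\mathcal F$ a vector $v$ with $\max_i|\psi(f(z_i))-v_i|\le\epsilon$. Here $c$ depends only on $\mathcal F,E,\epsilon,L$.*

PROOF. a) Fix $j\in\mathbb N$. Call a Borel set good if $\mathcal F$ has $(1/j)$-spikes on it at no level in $[-j,j]$. Subsets of stars are stars, so finite unions of good sets are good. Let $G$ have maximal measure among all countable unions of good sets.

Suppose $\mu(G)<1$, and let $E'$ be the support of the restriction of $\mu$ to the complement of $G$. Since $E'$ is not a spike set, $E'\cap U$ is good for some open $U$ meeting $E'$. But $\mu((E'\cap U)\setminus G)>0$, which contradicts maximality.

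Thus $\mu(G)=1$, and there is a compact good set $E_j$ with $\mu(E_j)>1-\eta2^{-j}$. Take $E=\bigcap_jE_j$.

b) Otherwise, for all large $j$, there are $(a_j,\epsilon,1/j)$-stars in $E$ with at least $j$ points and $|a_j|\le L$. By (3.2), the model has $(\epsilon/2)$-spikes on $E$ at any limit point of $(a_j)$.

c) Choose finitely many levels $a_l\in[-L,L]$ whose open $\delta$-neighborhoods cover $[-L,L]$. Given $f$, take for each level the set $J_l^*$ of Lemma 3.2 b). Put $v_i=\psi(a_l)$ for the first $l$ with $i\in J_l^*$. If there is no such $l$, then $|f(z_i)|>L$, and we put $v_i=0$. The vector $v$ has the required accuracy and is determined by the sets $J_l^*$. □

PROOF OF THEOREM 2.1. The first five steps show that (a) implies (b). Fix a distribution and $\epsilon,\eta\in(0,1)$. By Lemma 3.3 a) and Lusin's theorem, there is a compact $E$ with $\mu(E)>1-\eta$ such that $\mathcal F$ is spike-free on $E$ and $m|_E$ is continuous. Let $L_0=1+\max_E|m|$. It suffices to prove

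$$\mu\{x\in E:|m_n(x)-m(x)|>2\epsilon\}\to0\quad a.s.\tag{3.3}$$

Write $h=h_n$ and assume $h\le1$. For $\mu$-almost every $x$ we may define

$$w_i(x)=\frac{K((x-X_i)/h)}{n\kappa_h(x)}.$$

Then $\mathbf E\sum_iw_i(x)=1$, and Lemma 3.1 gives

$$\int w_i\,d\mu\le c_1/n\quad\text{for every value of }X_i.\tag{3.4}$$

*In the first step* we bound the error of the fit on the window. Let $A>0$, $e_i=Y_i-m(X_i)$ and

$$\xi_i=I_E(X_i)\big(T_Ae_i-\mathbf E\{T_Ae_i\mid X_i\}\big),\qquad\zeta_i(x)=Y_i-m(x)-\xi_i.$$

Then $|\xi_i|\le2A$ and $\mathbf E\{\xi_i\mid X_i\}=0$. Moreover,

$$\mathbf E\{I_E(X_1)|e_1-\xi_1|^2\}\le\gamma(A):=\mathbf E|e_1-T_Ae_1|^2\to0\qquad(A\to\infty).$$

Put $g_i=\hat f_x(X_i)-m(x)$. Comparing $\hat f_x$ with the constant $m(x)$ in (2.3) gives

$$\sum_iw_ig_i^2\le2\sum_iw_i\xi_ig_i+2\sum_iw_i\zeta_ig_i+\frac{\rho_nh^d}{\kappa_h(x)}.$$

Let $\psi(t)=\operatorname{sign}(t)\min\{|t|,(32A-|t|)_+\}$. Then

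$$2\xi_i(t-\psi(t))\le4A|t|\,I_{\{|t|>16A\}}\le t^2/4,\qquad2\zeta_it\le2\zeta_i^2+t^2/2.$$

Consequently

$$\sum_iw_ig_i^2\le\Gamma_n(x):=8Z_n(x)+8\sum_iw_i(x)\zeta_i(x)^2+\frac{4\rho_nh^d}{\kappa_h(x)},\tag{3.5}$$

where

$$Z_n(x)=\sup_{f\in\mathcal F}\Big|\sum_iw_i(x)\,\xi_i\,\psi\big(f(X_i)-m(x)\big)\Big|.$$

*In the second step* we show that $\int_EZ_n\,d\mu\to0$ a.s. Let $\tau>0$ and $x\in E\cap Q$, where $\mu(Q)>0$. Only the $N$ observations with $X_i\in E\cap Q^*$ contribute to $Z_n(x)$, and $w_i(x)\le1/(nb\mu(Q))$.

Apply Lemma 3.3 c) to $\psi(\cdot-m(x))$, with accuracy $\tau$ and $L=32A+L_0$. Lemma A.3 and the bound $\sqrt N\log(2N)\le cN^{3/4}$ yield

$$\mathbf E\{Z_n(x)\mid X_1,\dots,X_n\}\le2A\tau\sum_iw_i(x)+\frac{cN^{3/4}}{n\mu(Q)},$$

with $c$ independent of $x$. By the inequalities of Jensen and Hölder,

$$\mathbf E\int_EZ_n\,d\mu\le2A\tau+\frac cn\sum_{Q\cap E\ne\emptyset}(n\mu(Q^*))^{3/4}\le2A\tau+c\,(nh^d)^{-1/4}.$$

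Since $\tau$ is arbitrary, the expectation tends to zero. By (3.4), replacing one observation changes $\int_EZ_n\,d\mu$ by at most $64A^2c_1/n$. Lemma A.2 gives the assertion.

*In the third step* we show that

$$\limsup_{n\to\infty}\int_E\Gamma_n\,d\mu\le16c_1\gamma(A)\quad a.s.\tag{3.6}$$

Let $\omega$ be the modulus of continuity of $m|_E$, and fix $t>0$. If $h\le t$, $x\in E$ and $w_i(x)>0$, then

$$\zeta_i(x)^2\le2I_E(X_i)|e_i-\xi_i|^2+2\omega(t)^2+(|Y_i|+L_0)^2I_{\{0<\operatorname{dist}(X_i,E)\le t\}}.$$

The right side depends on neither $x$ nor $n$. Use (3.4) and the strong law of large numbers, and then let $t\to0$. This gives

$$\limsup_{n\to\infty}\int_E\sum_iw_i\zeta_i^2\,d\mu\le2c_1\gamma(A)\quad a.s.$$

By Lemma 3.1, the last term of (3.5) has integral $O(\rho_n)$ over $E$. Together with the second step, this proves (3.6).

*In the fourth step* we show that, for most $x$, an error at the center forces an error on the window. For $x\in E$ set

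$$V_n(x)=\inf\Big\{\sum_iw_i(x)\min\{1,|f(X_i)-m(x)|^2\}:f\in\mathcal F,\ |f(x)-m(x)|>2\epsilon\Big\}.$$

We claim that for each $t>0$

$$\limsup_{n\to\infty}\mu\{x\in E:V_n(x)\le t\}\le c_2t\quad a.s.,\tag{3.7}$$

where $c_2$ depends on neither $t$ nor $A$.

Take $\delta,s$ from Lemma 3.3 b) for $\epsilon$ and $L_0$. Partition $E$ into Borel sets $E_1,\dots,E_l$ such that $|m-a_j|\le\delta/2$ on $E_j$, where $|a_j|\le L_0$.

Suppose that $x\in E_j\cap Q$ and $V_n(x)<2t$, and let $f$ be a function witnessing this. Then $|f(x)-a_j|>\epsilon$. By (3.1), each $X_i\in Q$ with $|f(X_i)-a_j|\ge\delta$ contributes at least $b\delta^2/(4n\mu(Q^*))$ to the sum. So the number of these observations is at most

$$k_Q=\frac{8tn\mu(Q^*)}{b\delta^2}.$$

Now take $x=X_{n+1}$. In the sense of Lemma 3.2 a), with $a=a_j$ and $k=k_Q$, the index $n+1$ is then exposed among those of $X_1,\dots,X_{n+1}$ that lie in $E_j\cap Q$. By exchangeability,

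$$\mathbf P\{X_{n+1}\in E,\ V_n(X_{n+1})<2t\}\le\frac{ls}{n+1}\sum_{Q\cap E\ne\emptyset}(2k_Q+1)\le ct+\frac c{nh^d}.$$

The variable $\int_E(2-V_n/t)_+\,d\mu$ dominates the measure in (3.7), and its mean is at most twice this probability. By (3.4), replacing one observation changes it by at most $2c_1/(nt)$. Lemma A.2 proves (3.7).

*In the fifth step* we combine these bounds. If $x\in E$ and $|m_n(x)-m(x)|>2\epsilon$, then $V_n(x)\le\Gamma_n(x)$ by (3.5). Hence $V_n(x)\le t$ or $\Gamma_n(x)>t$. By (3.6), (3.7) and Markov's inequality, the upper limit of the measure in (3.3) is almost surely at most

$$c_2t+16c_1\gamma(A)/t.$$

Let $A\to\infty$ and then $t\to0$. This proves (b).

*In the sixth step* we show that (b) implies (c) and that (c) implies (d). Wherever $|\tilde m_n-m|\le1/2$, the truncation height is at least $|m|+1/2$, so

$$\min\{|m_n-m|,1/2\}\le|\bar m_n-m|\le|m_n-m|.$$

The left inequality shows that (c) implies (d). With $G_n=\{|m_n-m|>\epsilon\}\cup\{|\tilde m_n-m|>1/2\}$, the right one gives

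$$\int|\bar m_n-m|^2d\mu\le\epsilon^2+2\int|\tilde m_n-m|^2d\mu+2\int_{G_n}(1+2|m|)^2d\mu.$$

Under (b), $\mu(G_n)\to0$ a.s. The last integral therefore tends to zero almost surely, and in mean by dominated convergence. This proves (c).

*In the seventh and last step* we show that (d) fails if there is a spike set $E$, with constants $\epsilon$ and $L$. For an open set $U$ meeting $E$, let $a(U)$ be the supremum of the levels in $[-L,L]$ at which $\mathcal F$ has $\epsilon$-spikes on $E\cap U$. Then $a(U)$ increases with $U$. By (3.2), the model has $(\epsilon/2)$-spikes on $E\cap U$ at level $a(U)$.

We construct finite families $\mathcal U_j$ of open balls which meet $E$ and have disjoint closures. Let $\mathcal U_1$ consist of one such ball, and put $n_0=1$. Given $\mathcal U_j$, choose $n_j>n_{j-1}$ such that $h_{n_j}$ is smaller than the distances between its balls. Then choose $0<\tau_j<\min\{1/j,\epsilon/4\}$ with

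$$4\tau_j^2h_{n_j}^{-d}\le\rho_{n_j}.\tag{3.8}$$

For $U\in\mathcal U_j$, choose among the open subsets of $U$ meeting $E$ a set $U'$ whose value $a_U=a(U')$ is within $\tau_j$ of the infimum. Then

$$a_U-\tau_j\le a(V)\le a_U\quad\text{for all open }V\subseteq U'\text{ meeting }E.\tag{3.9}$$

Take an $(a_U,\epsilon/2,\tau_j)$-star with $jn_j$ points in $E\cap U'$. Around its points $z$ choose balls $U_z$ of diameter at most $1/j$, with disjoint closures contained in $U'$. By continuity we can make them so small that

$$|f_z-a_U|>\epsilon/2\ \text{ on }U_z,\qquad|f_z-a_U|<\tau_j\ \text{ on }U_{z'}\quad(z'\ne z).$$

These balls, for all $U\in\mathcal U_j$, form $\mathcal U_{j+1}$.

Let $\mu$ be the probability measure on the compact set $G=\bigcap_j\bigcup_{U\in\mathcal U_j}U$ that divides the mass of each ball equally among its successors. For $x\in G$, let $m(x)$ be the limit of the decreasing sequence $a(U)$, where $x\in U\in\mathcal U_j$. By (3.9), $|m-a_U|\le\tau_j$ on $G\cap U$ for $U\in\mathcal U_j$. So $m$ is continuous on $G$ and extends continuously to $\mathbb R^d$. Put $Y=m(X)$.

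Modify any version as follows: for $n=n_j$ and $x\in U_z\in\mathcal U_{j+1}$, use $f_z$ whenever it satisfies (2.3). Suppose that $x\in G\cap U_z$ and that $U_z$ contains no observation. Every $X_i$ in the window of $x$ then lies in another successor of the same ball $U$, so $|Y_i-f_z(X_i)|\le2\tau_j$. By (3.8), $f_z$ satisfies (2.3). Therefore

$$|m_{n_j}(x)-m(x)|>\epsilon/2-\tau_j>\epsilon/4.$$

The balls of $\mathcal U_{j+1}$ containing an observation have total mass at most $1/j$. Hence $\mu\{|m_{n_j}-m|>\epsilon/4\}\ge1-1/j$ a.s., and (d) fails. □

PROOF OF COROLLARY 2.1. If an invariant model has $\epsilon$-spikes at level $a$ on $\mathbb R^d$, it has them on every ball. Then $\mathbb R^d$ is a spike set. The converse is immediate.

A space of finite dimension is spike-free by Remark 1. On a space of infinite dimension there are arbitrarily many linearly independent point evaluations, and the corresponding points form $(0,1,\delta)$-stars for every $\delta$.

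It remains to show that an invariant space of finite dimension consists of polynomials. Convolution with smooth compactly supported functions maps the space into itself. So its smooth elements are dense, and hence all its elements are smooth. By taking difference quotients, each partial derivative $\partial_j$ acts on the space. A dilation conjugates $\partial_j$ to $2\partial_j$, so all eigenvalues of $\partial_j$ vanish. Thus every $\partial_j$ is nilpotent. □

For Theorem 2.2 we need quantitative bounds.

**LEMMA 3.4.** *Let $\mathcal F$ be as in Theorem 2.2. The following hold with $c$ depending only on $\mathcal F$.*

a) *For points $z_1,\dots,z_N$ put $\lambda_i=\sup_{f\in\mathcal F}f(z_i)^2/\sum_jf(z_j)^2$, where $0/0=0$. Then $\sum_i\lambda_i\le c\log(2N)$.*

b) *Let $n\ge2$, $z_1,\dots,z_n\in\mathbb R^d$ and $K_1,\dots,K_n\in[0,1]$. Let $e_1,\dots,e_n$ be independent and centered, with variances at most $\sigma^2$. Then*
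$$W=\sup\Big\{\Big|\sum_iK_ie_ig(z_i)\Big|:g\in\mathcal F,\ \sum_iK_ig(z_i)^2\le1\Big\}$$
*satisfies $\mathbf EW^2\le c\sigma^2\log^4n$.*

PROOF. Choose $\delta\in(0,1)$ and $s\ge1$ such that every $(0,1,\delta)$-star has at most $s$ points. Since $(f-a)/\epsilon\in\mathcal F$, the same bound holds for every $(a,\epsilon,\delta\epsilon)$-star.

a) Let $0<t\le1$. If $\lambda_i>t$, scaling gives $f\in\mathcal F$ with $\sum_jf(z_j)^2=1/t$ and $|f(z_i)|>1$. Hence $i$ is exposed with $k=1/(t\delta^2)$. By Lemma 3.2 a),

$$|\{i:\lambda_i>t\}|\le\min\{N,\,3s/(t\delta^2)\}.$$

Integrate over $t\in(0,1]$.

b) By the Cauchy–Schwarz inequality, the indices with $K_i\le1/n$ contribute at most $(\sum_ie_i^2/n)^{1/2}$ to $W$. This has second moment at most $\sigma^2$. We delete these indices, which only relaxes the constraint on $g$.

Let $\mathcal G$ be the set of admissible $g$. Its elements satisfy $|g(z_i)|\le\sqrt n$. Put $H_i=n^{-1/2}+\sup_{g\in\mathcal G}|g(z_i)|$. Over the group of indices with $2^{-l-1}<K_i\le2^{-l}$, we have $\sum g(z_i)^2\le2^{l+1}$. Applying a) within each group gives

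$$\sum_iK_i^2H_i^2\le2+c\sum_{l\ge0}2^{-2l}2^{l+1}\log(2n)\le c\log n.\tag{3.10}$$

For $1\le j\le J=\lceil\log_2n\rceil$, put $\gamma=2^{-j}$ and $\epsilon(a)=\gamma(|a|+n^{-1/2})$. Consider the levels

$$a=\pm n^{-1/2}\big((1+\delta\gamma)^l-1\big),\qquad l=0,1,\dots$$

The intervals $\{t:|t-a|<\delta\epsilon(a)\}$ around the first $c2^j\log n$ of these levels cover $[-\sqrt n,\sqrt n]$.

Given $g\in\mathcal G$, apply Lemma 3.2 b) at each level, with parameters $(a,\epsilon(a),\delta\epsilon(a))$. Let $v_i^{j}$ be the first level whose index set contains $i$. Then $|g(z_i)-v_i^{j}|\le\gamma(|v_i^{j}|+n^{-1/2})$. Since $\gamma\le1/2$, this implies

$$|g(z_i)-v_i^{j}|\le2\cdot2^{-j}H_i.$$

As $g$ varies, the vector $v^{j}$ takes at most $\exp(c2^j\log^3n)$ values.

Put $v^0=0$ and write $g(z_i)$ as the sum of the increments $v_i^{j}-v_i^{j-1}$, $1\le j\le J$, and a remainder. The increments are bounded by $6\cdot2^{-j}H_i$, and the remainder by $2H_i/n$. Let $U_i$ be independent random signs and $B^2=\sum_iK_i^2e_i^2H_i^2$. By Minkowski's inequality and Lemma A.3, conditionally on $(e_i)$ the $L_2$ norm of $\sup_{\mathcal G}|\sum_iU_iK_ie_ig(z_i)|$ is at most

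$$2B+cB\sum_{j=1}^J2^{-j}(2^j\log^3n)^{1/2}\le cB\log^{3/2}n.$$

Lemma A.4 and (3.10) complete the proof. □

PROOF OF THEOREM 2.2. Let $h=h_n$, $x\in[0,1]^d\cap Q$, $K_i=K((x-X_i)/h)$ and $e_i=Y_i-m(X_i)$. Let $N_Q$ count the points among $X_1,\dots,X_{n+1}$ that lie in $Q^*$.

Both $P_x$ and $g=\hat f_x-P_x$ belong to $\mathcal F$, and $g(x)=m_n(x)-m(x)$. Put $D^2=\sum_{i\le n}K_ig(X_i)^2$, and let $W(x)$ be the variable of Lemma 3.4 b) for $z_i=X_i$. Comparing $\hat f_x$ with $P_x$ in (2.3) gives

$$D^2\le2D\big(W(x)+Ch^p\sqrt{N_Q}\big)+nh^d\rho_n.$$

Hence

$$D^2\le8W(x)^2+8C^2h^{2p}N_Q+2nh^d\rho_n.\tag{3.11}$$

Define

$$\lambda(x)=\sup_{f\in\mathcal F}\frac{f(x)^2}{f(x)^2+\sum_{i\le n:\,X_i\in Q}f(X_i)^2}.$$

If $\lambda(x)\le1/2$, then $g(x)^2\le2\lambda(x)D^2/b$ by (3.1). Otherwise $4L^2\le8L^2\lambda(x)$. In both cases

$$|T_Lm_n(x)-m(x)|^2\le\lambda(x)\,(8L^2+2D^2/b).$$

Insert (3.11), put $x=X_{n+1}$, and apply Lemma 3.4 b) conditionally on $X_1,\dots,X_{n+1}$. Exchangeability and Lemma 3.4 a), applied to the points in each cube, then bound the expected $L_2$ error by

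$$\frac{c\log n}{n+1}\sum_{Q\cap[0,1]^d\ne\emptyset}\mathbf E\big\{L^2+\sigma^2\log^4n+C^2h^{2p}N_Q+nh^d\rho_n\big\}.$$

The sum has at most $ch^{-d}$ terms, and $\sum_QN_Q\le c_0(n+1)$. □

The proof of Theorem 2.3 uses two finite configurations. The first occupies $k-1$ neurons. The second makes the remaining neuron form a spike at the center of the window.

Let $q=\lfloor2\alpha\rfloor+2$, so that $2q\le d$ and $q-1>2\alpha$. With the standard basis $\mathbf e_1,\dots,\mathbf e_d$, put $\mathbf u=q^{-1/2}(\mathbf e_1+\mathbf e_3+\dots+\mathbf e_{2q-1})$ and

$$O=\{z:\|z\|<1/2,\ z\cdot\mathbf u<-1/10\},\qquad\Omega=\{z:\|z\|\le2,\ |z^{(2)}|\le1/10\}.$$

Fix $1/5<t_1<\dots<t_{k-1}<1/4$ and let $g(z)=k^{-1}\sum_{j<k}(z^{(2)}-t_j)_+$. Then $g=0$ on $\Omega$ and $0\le g\le1$ on $O$.

**LEMMA 3.5.** *There are a finite set $S_0\subseteq O$ and $\gamma>0$ such that $\{z\in\Omega:f(z)\ge1/2\}$ is convex for every $f\in\mathcal N_k$ with $|f-g|\le\gamma$ on $S_0$.*

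PROOF. In each hyperplane $H_j=\{z^{(2)}=t_j\}$ choose $kd$ points of $O$, any $d$ of which are affinely independent. Through each such point $z$ draw the segment with endpoints $z\pm\beta\mathbf e_2$. Call these the segments of group $j$. For small $\beta>0$ they lie in $O$ and meet no other $H_i$.

For small $\beta$, moreover, a hyperplane meeting $d$ segments of group $j$ misses $\Omega$ and all segments of the other groups. Otherwise, as $\beta\to0$, the offending hyperplanes would have a limit which contains $d$ affinely independent points of $H_j$ and meets $\Omega$ or another $H_i$. This limit equals $H_j$, a contradiction.

Fix such a $\beta$. Let $S_0$ consist of the endpoints and midpoints of all segments, together with $2d+1$ points of $O\cap\Omega$, any $d+1$ of which are affinely independent.

On each segment $g$ has second difference $\beta/k$. If $4\gamma<\beta/k$, then $f$ is affine on no segment. So every segment meets one of the at most $k$ hyperplanes $\{w_i\cdot z+\theta_i=0\}$ of $f$. For each group, one of these hyperplanes meets at least $d$ segments. The $k-1$ hyperplanes obtained in this way are distinct and miss $\Omega$.

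Hence at most one hyperplane of $f$ meets $\Omega$. Thus $\Omega$ is the union of two convex sets $\Omega_1,\Omega_2$ on each of which $f$ is affine. One of them, say $\Omega_1$, contains $d+1$ of the last $2d+1$ points, and $|f|\le\gamma$ at these points. If $\gamma$ is small enough, depending only on $S_0$, then $|f|\le1/4$ on $\Omega_1$. The set in question therefore equals $\{z\in\Omega_2:f(z)\ge1/2\}$, which is convex. □

**LEMMA 3.6.** *Under the assumptions of Theorem 2.3, let $\Lambda>0$. The ball $\{\|z\|\le2\}$ contains a finite set $S$, with labels $y:S\to[0,1]$, and finitely many disjoint closed balls $B_v$ $(v\in V)$ of equal positive radius which miss $S$, such that the following hold for all $v\in V$ and $x\in B_v$.*

a) *Some $f_v\in\mathcal N_k$ satisfies $0\le f_v\le2$ on $B_v$, vanishes on the other balls, and has $K(x-z)|f_v(z)-y(z)|^2\le1/|V|$ for all $z\in S$.*

b) *If $f\in\mathcal N_k$ and $f(x)<1/2$, then $K(x-z)|f(z)-y(z)|^2\ge\Lambda|S|/|V|$ for some $z\in S$.*

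PROOF. For $N\in\mathbb N$ put

$$\Theta=\Big\{\frac j{100N}:1\le j\le N\Big\},\qquad\Delta=1-\cos\frac1{100N},\qquad R^2=\frac q{q-1+\Delta}.$$

Consider the $q$ orthogonal circles $u_l(\phi)=R(\cos\phi\,\mathbf e_{2l-1}+\sin\phi\,\mathbf e_{2l})$. Let $V$ consist of the $N^q$ centroids

$$v=\frac1q\sum_{l=1}^qu_l(\phi_l),\qquad\phi_1,\dots,\phi_q\in\Theta.$$

Call $u_1(\phi_1),\dots,u_q(\phi_q)$ the vertices of $v$. We have $\|v\|^2=R^2/q$ and

$$u_l(\phi)\cdot v=\|v\|^2\cos(\phi-\phi_l),\qquad\|u_l(\phi)-v\|^2=\frac{q-1+2(1-\cos(\phi-\phi_l))}{q-1+\Delta}.\tag{3.12}$$

So the vertices of $v$ have squared distance less than $1-\Delta/q$ from $v$. All other points $u_l(\phi)$, $\phi\in\Theta$, have distance greater than 1 from $v$.

Let $v_0=(R/\sqrt q)\mathbf u$. Then $\|v-v_0\|\le\|v_0\|/100\le1/100$, and all centroids and vertices lie in the interior of $v_0+\Omega$. Since $g(v_0+z)=g(z)$, Lemma 3.5 also holds for $v_0+S_0$ and $v_0+\Omega$. For $z\in O$,

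$$(v_0+z)\cdot v-\|v\|^2\le z\cdot v\le\|v_0\|\Big(-\frac1{10}+\frac1{200}\Big)<0.\tag{3.13}$$

Let $B_v$ be the ball of radius $\tau$ around $v$. Let $S$ consist of $v_0+S_0$, labelled by $g$, and of the points

$$u_l(\phi)\pm\tau\sqrt d\,\mathbf e_i\qquad(l\le q,\ \phi\in\Theta,\ i\le d),$$

labelled 1. We choose $\tau>0$ sufficiently small after $N$ has been fixed. The requirements of disjointness and containment then hold.

a) By (3.13), and since $v'\cdot v<\|v\|^2$ for $v'\in V\setminus\{v\}$, there is a large $\lambda$ for which

$$f_v(z)=g(z)+\big(1+\lambda(z\cdot v-\|v\|^2)\big)_+$$

equals $g$ on $v_0+S_0$ and vanishes near every $v'\ne v$. By (3.12), it equals 1 at $v$ and at the vertices of $v$. For small $\tau$, the points of $S$ around all other $u_l(\phi)$ have kernel weight zero. Now a) follows by continuity.

b) The ball $B_v$ lies in the convex hull of the $2dq$ points of $S$ around the vertices of $v$. If $f(x)<1/2$, Lemma 3.5 leaves two possibilities.

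- $|f-g|>\gamma$ at a point of $v_0+S_0$. This point has distance at most $0.6$ from $x$.
- $f<1/2$ at one of the $2dq$ points. This point has label 1 and kernel weight at least $b(\Delta/q)^\alpha$.

In both cases $K(x-z)|f(z)-y(z)|^2\ge cN^{-2\alpha}$ for some $z\in S$, with $c$ independent of $N$. Since $|S|/|V|=O(N^{1-q})$ and $q-1>2\alpha$, assertion b) holds for large $N$. □

PROOF OF THEOREM 2.3. Put $\eta_1=1/4$. Recursively, take the configuration $(S_j,V_j)$ of Lemma 3.6 for $\Lambda=30/\eta_j$, and put $\eta_{j+1}=\min\{\eta_j/2,\,1/(2|V_j|)\}$. Then

$$\sum_j\eta_j\le\frac12,\qquad\sum_{i>j}\eta_i\le\frac1{|V_j|}.$$

We define $\mu$ through nested closed balls, called cells. The only cell of generation 1 is the unit ball, with mass $\pi_1=1$. At the center of each cell of generation $j$ place a copy of the $j$-th configuration, scaled by $h_{n_j}$.

- The copied points of $S_j$ become atoms of generation $j$. Each has mass $\eta_j\pi_j/|S_j|$, and $m$ equals its label there.
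- The copied balls become the cells of generation $j+1$. Each has mass $\pi_{j+1}=(1-\eta_j)\pi_j/|V_j|$.

Put $m=0$ off the atoms and $Y=m(X)$. The set $G$ of points lying in a cell of every generation has mass $\prod_j(1-\eta_j)\ge1/2$.

It remains to choose $n_j>n_{j-1}$. We require that $3h_{n_j}$ be smaller than the radius of the cells of generation $j$, and that $\rho_{n_j}h_{n_j}^d\le\pi_j/|V_j|$. We also require that, with probability at least $1-2^{-j}$, all of the following sets have empirical mass between one half and twice their true mass:

- each atom of generation $j$;
- each cell of generation $j+1$;
- for each cell of generation $j$, the set of atoms of generations after $j$ that it contains.

The number and the masses of these sets do not depend on the sequence $(n_i)$. So by Chebyshev's inequality all requirements hold for large $n_j$. By the Borel–Cantelli lemma, the bounds on the empirical masses hold almost surely for all large $j$.

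Fix such a $j$, and let $n=n_j$ and $x\in G$. The window of $x$ lies inside its cell of generation $j$. Let $f_v$ be the rescaled network of Lemma 3.6 a) that belongs to the cell of generation $j+1$ containing $x$.

In units of $\pi_j/|V_j|$, the atoms of generation $j$ contribute at most 1 to $h_n^dR_n(x,f_v)$. The cell of generation $j+1$ containing $x$ contributes at most 8, and the other cells contribute at most 2. Adding the tolerance, every $\hat f_x$ satisfying (2.3) has

$$h_n^dR_n(x,\hat f_x)\le12\,\pi_j/|V_j|.$$

By Lemma 3.6 b), every $f\in\mathcal N_k$ with $f(x)<1/2$ has

$$h_n^dR_n(x,f)\ge\frac{30|S_j|}{\eta_j|V_j|}\cdot\frac{\eta_j\pi_j}{2|S_j|}=15\,\pi_j/|V_j|.$$

Therefore $\hat f_x(x)\ge1/2$. □

## Appendix

### A. Some standard inequalities

Lemma A.1 is Turán's theorem (see Alon and Spencer (2016)), and Lemma A.2 is due to McDiarmid (1989). Lemma A.3 is the usual maximal inequality for sub-Gaussian sums, and Lemma A.4 is the symmetrization inequality. For these two see van der Vaart and Wellner (1996), Sections 2.2 and 2.3.

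**LEMMA A.1.** *A graph with $N$ vertices and at most $kN$ edges has an independent set with at least $N/(2k+1)$ vertices.*

**LEMMA A.2.** *Let $\Phi_n$ be a measurable function of $\mathcal D_n$ which changes by at most $c/n$ when one observation is replaced. Then*
$$\mathbf P\{|\Phi_n-\mathbf E\Phi_n|>t\}\le2\exp(-2nt^2/c^2)\qquad(t>0).$$
*In particular, $\Phi_n-\mathbf E\Phi_n\to0$ a.s.*

**LEMMA A.3.** *Let $U_1,\dots,U_N$ be independent and centered with $|U_i|\le1$, and let $\mathcal V\subseteq\mathbb R^N$ be finite and nonempty. Then, with an absolute constant $c$,*
$$\mathbf E\max_{v\in\mathcal V}\Big|\sum_iU_iv_i\Big|^2\le c\log(2|\mathcal V|)\max_{v\in\mathcal V}\|v\|^2.$$

**LEMMA A.4.** *Let $e_1,\dots,e_N$ be independent, centered and square integrable. Let $U_1,\dots,U_N$ be independent uniform signs, independent of the $e_i$. For every bounded $\mathcal V\subseteq\mathbb R^N$,*
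$$\mathbf E\sup_{v\in\mathcal V}\Big|\sum_ie_iv_i\Big|^2\le4\,\mathbf E\sup_{v\in\mathcal V}\Big|\sum_iU_ie_iv_i\Big|^2.$$
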